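# Dynamical Systems with Predefined-Time Stability for Every Well-Posed Class of Generalized Inverse Mixed Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized inverse mixed variational inequality problem (GIMVIP) asks for a point $\bar w$ of a Hilbert space with
$$F(\bar w)\in\Omega,\qquad \langle h(\bar w),v-F(\bar w)\rangle+g(v)-g(F(\bar w))\ge 0\quad\forall v\in\Omega .$$
Dynamical systems that solve it in predefined time are known under particular inequalities between Lipschitz and monotonicity constants. We determine exactly which assumptions suffice. Take any list of closed, scale-invariant conditions on the increments of the data that includes Lipschitz bounds. The list guarantees a unique solution in every Hilbert space if and only if one explicit dynamical system is predefined-time stable at a solution of every problem satisfying it. The system uses finitely many values of $F$, $h$ and the proximal map, and its Euler discretization converges linearly at a rate independent of the dimension.

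The result follows from a theorem on Lipschitz equations in Banach spaces that turns existence theorems into linearly convergent explicit methods. For quadratic conditions in Hilbert spaces, the method has constant coefficients. A hierarchy of semidefinite programs computes them and approaches the best error that any deterministic algorithm can guarantee in a given number of rounds. Finally, well-posedness of a finite list is undecidable, so no computable test can replace it.

## 1 Introduction

Let $H$ be a real Hilbert space, let $F,h:H\to H$, and let $\Omega\subset H$ be closed and convex. Let $g$ be a function such that $\varphi=g+\iota_\Omega$ is proper, convex and lower semicontinuous, where $\iota_\Omega$ is the indicator function. The GIMVIP is to find $\bar w\in H$ with
$$F(\bar w)\in\Omega,\qquad \langle h(\bar w),v-F(\bar w)\rangle+g(v)-g(F(\bar w))\ge 0\quad\forall v\in\Omega. \tag{1}$$
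The choices $F=I$, $h=I$ and $g=0$ give mixed, inverse mixed and general variational inequalities, respectively. Problem (1) says that $-h(\bar w)\in\partial\varphi(F(\bar w))$. With $P=\operatorname{prox}_\varphi$, its solutions are therefore the zeros of the residual
$$\Xi(w)=F(w)-P\big(F(w)-h(w)\big).$$

The flow $\dot w=-\Xi(w)$ was studied by Xia and Wang [2] for $g=0$ and by Tangkhawiwetkul [3] in general. They obtained asymptotic and exponential stability. Exact arrival at the solution is described by finite-time [4], fixed-time [5] and predefined-time stability [6]; see [7] for mixed variational inequalities.

Tran [1] treats these three properties for (1) in $\mathbb R^d$ by multiplying $\Xi$ by a state-dependent gain. Higher-order systems are considered in [8, 9]. In [1], $h$ is $\alpha$-Lipschitz and $\lambda$-strongly monotone, $F$ is $\rho$-cocoercive, and $(F,h)$ is a *strongly monotone couple*:
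$$\langle F(w)-F(w'),h(w)-h(w')\rangle\ge\mu\|w-w'\|^2,\qquad \mu>0. \tag{2}$$
With $\beta=1/\rho$, the constants must also satisfy
$$\sqrt{\alpha^2+\beta^2-2\mu}+\sqrt{1-2\lambda+\alpha^2}<1,\qquad \rho>\sqrt{\alpha^2+\beta^2-2\mu}. \tag{3}$$
That paper closes by asking for weaker assumptions, infinite-dimensional spaces and adaptive choices of the parameters.

Other assumptions have led to other methods. The algorithms for monotone couples in [10, 11, 12] are implicit, in that their steps invert a nonlinear map. Su, Zhang and Zhao [13] give a dimension-free method for uniformly nondegenerate gradient equations. Performance estimation [14, 15] and integral quadratic constraints [16, 17] automate analysis and design for a given class. Performance estimation can be inexact when the assumptions are not interpolation conditions, as already happens for strongly monotone Lipschitz operators [18, 19]. To our knowledge, none of these works determines which assumptions admit an explicit method.

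We show that the only requirement is well-posedness. Any proof of existence and uniqueness, constructive or not, implies that there is a linearly convergent explicit method (Theorem 5) and a predefined-time stable system (Theorem 8). For quadratic assumptions we compute the method without interpolation conditions (Theorem 10) and prove a matching lower bound (Theorem 11). One adaptive algorithm works for all such classes without knowing the assumptions (Corollary 9). This addresses the three questions of [1].

Several ideas are borrowed. For one linear operator, the link between invertibility and polynomial iterations is classical and rests on Runge's theorem [20]. Our finite-cover step is a form of the approximate Herbrand theorem of continuous logic [21]. The use of duality to obtain constant coefficients is close to the subspace-search elimination of Drori and Taylor [15]. Auxiliary points are used to strengthen operator inequalities in [19]. The separation argument of Theorem 10 follows the pattern of [22], the adversary of Theorem 11 that of [23], and the search in Corollary 9 that of [24].

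Section 2 defines the assumptions and methods. Section 3 constructs a nominal system, and Section 4 makes it finite-time and predefined-time stable. Section 5 treats discretization. Section 6 gives applications and the undecidability result, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notions and auxiliary results

Fix integers $p,q\ge1$ and a number $L>0$. For a real Banach space $X$, tuples in $X^p$ carry the norm $(\sum_i\|x_i\|^2)^{1/2}$, and real matrices act on tuples by forming linear combinations. An *equation* is a pair $(X,A)$ in which $A:X^p\to X^q$ is $L$-Lipschitz.

**Definition 1.** A *hypothesis* consists of matrices $M_1,\dots,M_l\in\mathbb Q^{p\times k}$ and $B\in\mathbb R^{m\times(k+lq)}$, and a nonempty closed cone $K\subset\mathbb R^m$, which need not be convex. The equation $(X,A)$ satisfies it if, for all $x\in X^p$ and $\xi\in X^k$,
$$(\|u_1\|^2,\dots,\|u_m\|^2)\in K,\quad\text{where } u=B\big(\xi,A(x+M_1\xi),\dots,A(x+M_l\xi)\big). \tag{4}$$
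The hypothesis is *quadratic* if (4) has the form $\sum_i c_i\|u_i\|^2\ge0$.

A *class* $\mathcal C$ consists of all equations that satisfy a given family of hypotheses. It is *quadratic* if all these hypotheses are quadratic. It is *Hilbertian* if they include the parallelogram law, which is a pair of quadratic hypotheses. It is *solvable* if each of its equations has a zero, and *well posed* if each has exactly one.

By polarization, strong monotonicity, cocoercivity and cyclic monotonicity are quadratic in Hilbert spaces. Nonconvex cones allow alternatives such as "$A$ or $-A$ is monotone".

**Lemma 1.** *A class is stable under:*

1. *replacing $A$ by $x\mapsto s^{-1}A(x_0+sx)$, where $s>0$;*
2. *restricting $A$ to a closed subspace $Y$ with $A(Y^p)\subset Y^q$;*
3. *conjugating $A$ by a bijective linear isometry.*

*A quadratic class also contains the coordinatewise map on the $\ell^2$-sum of any sequence of its equations $(X_j,A_j)$ with $\sum_j\|A_j(0)\|^2<\infty$.*

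*Proof.* The first operation reparametrizes $(x,\xi)$ and divides $u$ by $s$. The next two preserve (4) directly. For the last assertion, add the quadratic inequalities over $j$. ∎

**Definition 2.** A *scheme* with $N$ stages is given by constant matrices $C_{ij}\in\mathbb R^{p\times q}$. For every equation it defines a map $S$ by
$$x^1=x,\qquad x^i=x+\sum_{j<i}C_{ij}A(x^j)\quad(2\le i\le N+1),\qquad S(x)=x^{N+1}.$$
The *blend* of schemes $S_1,\dots,S_m$ with parameter $\eta>0$ is
$$S(x)=\frac{\sum_i\omega_i(x)S_i(x)}{\sum_i\omega_i(x)},\qquad \omega_i(x)=\max\{0,\ 2\eta\|A(x)\|-\|A(S_i(x))\|\},$$
with $S(x)=x$ if all the weights vanish.

The extragradient step is an example of a scheme. Every scheme is a Lipschitz map. Induction on the bound $\|A(x^i)\|\le\|A(x)\|+L\|x^i-x\|$ gives
$$\|S(x)-x\|\le c_S\|A(x)\|, \tag{5}$$
where $c_S$ depends only on $L$ and the coefficients. Schemes and blends fix every zero of $A$.

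### 2.2 Equilibrium points and stability

Consider an autonomous differential equation in $H$ whose trajectories are defined for all $t\ge0$. An equilibrium $\bar w$ is *globally finite-time stable* if it is Lyapunov stable and every trajectory equals $\bar w$ from some time on. The least such time for the initial point $w_0$ is the *settling time* $T(w_0)$. The equilibrium is *fixed-time stable* if also $\sup T<\infty$. It is *predefined-time stable* if $\sup T\le T_d$ for a deadline $T_d$ chosen in advance.

### 2.3 The GIMVIP as an operator equation

We allow any assumption of the following kind.

**(H)** A list of conditions on $(F,h,P)$ is given. It includes the requirements that $h$ be $\alpha$-Lipschitz and $F$ be $\beta$-Lipschitz. Each condition demands, for all $w_1,\dots,w_k,y_1,\dots,y_k\in H$, that $(\|u_1\|^2,\dots,\|u_m\|^2)$ lie in a given nonempty closed cone. Here the $u_r$ are fixed linear combinations of the differences
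$$w_i-w_j,\quad F(w_i)-F(w_j),\quad h(w_i)-h(w_j),\quad y_i-y_j,\quad P(y_i)-P(y_j).$$

We call (H) *quadratic* if every condition has the form $\sum_r c_r\|u_r\|^2\ge0$. The assumption of [1] is of this type. We call (H) *well posed* if every problem (1) that satisfies it, in any Hilbert space, has exactly one solution.

**Lemma 2.** *Let $p=q=2$ and $L=\alpha+\beta+1$. The maps*
$$A(w,y)=\big(F(w)-P(y),\ h(w)+y-P(y)\big) \tag{6}$$
*whose data satisfy (H) form a Hilbertian class, which is quadratic if (H) is. Moreover, $A(w,y)=0$ if and only if $w$ solves (1) and $y=F(w)-h(w)$.*

*Proof.* The map (6) is $L$-Lipschitz because $P$ is firmly nonexpansive. A map $A=(A_1,A_2)$ has the form (6) for some maps $F,h,P$ exactly when
$$A_1(w,y)-A_1(w,y')=A_1(w',y)-A_1(w',y')=A_2(w',y)-A_2(w',y')-(y-y')$$
for all arguments. Indeed, one may then take
$$F(w)=A_1(w,0),\qquad h(w)=A_2(w,0),\qquad P(y)=A_1(0,0)-A_1(0,y). \tag{7}$$
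An identity $u=0$ is the quadratic hypothesis $-\|u\|^2\ge0$. Differences of values of $F$, $h$ and $P$ are differences of values of $A$, so the conditions of (H) are hypotheses on $A$.

By Rockafellar's theorem, a nonempty subset of $H\times H$ lies in the subdifferential of a proper, convex, lower semicontinuous function if and only if it is cyclically monotone [25]. Apply this to the set $\{(P(y),y-P(y)):y\in H\}$. It shows that $P$ is a proximal map exactly when
$$\sum_{i=1}^k\langle y_i-P(y_i),\,P(y_{i+1})-P(y_i)\rangle\le0\qquad(y_{k+1}=y_1)$$
for all finite cycles. Subtracting $y_1-P(y_1)$ from each first factor does not change the sum. These conditions are therefore quadratic hypotheses too.

The last assertion follows from $A_1-A_2=F(w)-h(w)-y$ and $A(w,F(w)-h(w))=(\Xi(w),\Xi(w))$. ∎

For a scheme or blend $S$ applied to (6), define the *corrected residual*
$$\Theta(w)=w-\big[S\big(w,F(w)-h(w)\big)\big]_1 ,$$
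where $[\cdot]_1$ denotes the first component. It is computed from a fixed number of values of $F$, $h$ and $P$. It vanishes at every solution of (1), and it is Lipschitz near every point where it is nonzero.

## 3 A nominal dynamical system

We shall construct $\Theta$ so that the nominal system $\dot w=-\Theta(w)$ is uniformly close to $\dot w=-(w-\bar w)$. The construction works for an arbitrary class $\mathcal C$.

### 3.1 Formal expressions

Start from a set $\mathcal B_0$ of symbols $\zeta_1,\dots,\zeta_p$. Let $\mathcal B_{n+1}$ consist of these symbols and the symbols $a_1[t],\dots,a_q[t]$, where $t$ runs through all $p$-tuples of rational linear combinations of $\mathcal B_n$. These sets are countable and increasing. Let $\mathcal E$ be the real vector space with basis $\bigcup_n\mathcal B_n$. An element or tuple is *rational* if its coordinates are rational. We write $\zeta$ and $a[t]$ for the tuples of symbols.

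Let $\mathcal T_n\subset\mathcal E$ be the span of the symbols obtained at step $n$ when the $\zeta_i$ are left out of the construction. Thus $\mathcal T_0=\{0\}$, and $\mathcal T_1$ is spanned by the $a_j[0]$. Put $\mathcal T_\infty=\bigcup_n\mathcal T_n$.

An equation $(X,A)$ and a point $\bar x\in X^p$ determine a linear map $\operatorname{ev}:\mathcal E\to X$ by
$$\operatorname{ev}(\zeta)=\bar x,\qquad \operatorname{ev}(a[t])=A(\operatorname{ev}t).$$
The closed subspaces $Y_n=\overline{\operatorname{ev}(\mathcal T_n)}$ do not depend on $\bar x$. They are nonlinear Krylov spaces. By continuity and the density of rational tuples,
$$A(Y_n^p)\subset Y_{n+1}^q,\qquad A(Y_\infty^p)\subset Y_\infty^q. \tag{8}$$

Every $t\in\mathcal T_n^p$ defines a scheme $S_t$ with $S_t(0)=\operatorname{ev}t$. Its stages are the finitely many tuples that occur in brackets inside $t$, listed from the innermost outward. For finite $n$, they can be evaluated in $n$ successive rounds.

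Extend a seminorm $\nu$ on $\mathcal E$ to tuples by $\nu(t)^2=\sum_i\nu(t_i)^2$. Call $\nu$ *admissible* if
$$\nu(a[t]-a[t'])\le L\,\nu(t-t')$$
for all rational $t,t'$, and every hypothesis of $\mathcal C$ holds for rational tuples, with $a[\cdot]$ in place of $A$ and $\nu$ in place of the norm.

**Lemma 3.**

1. *A seminorm is admissible if and only if it equals $\|\operatorname{ev}(\cdot)\|$ for some $(X,A)\in\mathcal C$ and $\bar x\in X^p$. The space $X$ can be taken separable.*
2. *For each $R>0$, the admissible seminorms with $\nu(\zeta)\le R$ and $\nu(a[0])\le R$ form a compact set under pointwise convergence.*
3. *If $\mathcal C$ is quadratic, the squares of the admissible seminorms form a convex set.*

*Proof.* (1) Every seminorm $\|\operatorname{ev}(\cdot)\|$ is admissible. Conversely, let $\nu$ be admissible and let $X$ be the completion of $\mathcal E/\ker\nu$. The cosets of rational tuples are dense in $X^p$. On these cosets, the rule $t\mapsto a[t]$ is well defined and $L$-Lipschitz. It therefore extends to an $L$-Lipschitz map $A:X^p\to X^q$. Each hypothesis holds on a dense set of pairs $(x,\xi)$, and hence everywhere, since its cone is closed. If $\bar x$ is the coset of $\zeta$, induction shows that $\operatorname{ev}$ is the quotient map.

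(2) We have $\nu(a[t])\le R+L\nu(t)$. By induction and the triangle inequality, each value $\nu(u)$ is bounded by a constant depending only on $u$, $R$ and $L$. All the defining conditions are closed, so Tychonoff's theorem applies.

(3) For $s\in[0,1]$, the function $(s\nu_1^2+(1-s)\nu_2^2)^{1/2}$ is a seminorm. The admissibility conditions are linear inequalities in $\nu^2$. ∎

### 3.2 From existence to explicit methods

For $n\le\infty$, put
$$e_n=\sup\{\operatorname{dist}(\bar x,Y_n^p):\ (X,A)\in\mathcal C,\ A(\bar x)=0,\ \|\bar x\|\le1\}.$$
Let $\mathfrak B$ be the set of admissible seminorms with $\nu(\zeta)\le1$ and $\nu(a[\zeta])=0$. They satisfy $\nu(a[0])\le L$, so $\mathfrak B$ is compact. By Lemma 3,
$$e_n=\sup_{\nu\in\mathfrak B}\ \inf_{t\in\mathcal T_n^p}\nu(t-\zeta).$$

Suppose that $\nu(t-\zeta)\le\theta$ throughout $\mathfrak B$. Then $S=S_t$ satisfies
$$\|S(x)-\bar x\|\le\theta\|x-\bar x\| \tag{9}$$
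for every equation of $\mathcal C$, every zero $\bar x$ and every $x$. This is clear for $x=\bar x$. Otherwise, Lemma 1(1) reduces it to the case $x=0$, $\|\bar x\|=1$, because schemes commute with that change of variables.

**Proposition 4.** *If $\mathcal C$ is quadratic and $\theta>e_n$, there is one $t\in\mathcal T_n^p$ with $\nu(t-\zeta)<\theta$ for all $\nu\in\mathfrak B$.*

*Proof.* The open sets $\{\nu:\nu(t-\zeta)<\theta\}$, with $t\in\mathcal T_n^p$, cover $\mathfrak B$. Choose a finite subcover, indexed by $t^1,\dots,t^m$. By Lemma 3, the set
$$D=\big\{\big(\nu(t^i-\zeta)^2\big)_{i\le m}:\nu\in\mathfrak B\big\}\subset\mathbb R^m$$
is compact and convex. It does not meet $[\theta^2,\infty)^m$. Strict separation gives weights $\pi_i\ge0$ with sum $1$ such that $\sum_i\pi_i\nu(t^i-\zeta)^2<\theta^2$ on $\mathfrak B$. Since $\nu^2$ is convex, $t=\sum_i\pi_it^i$ has the required property. ∎

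**Theorem 5.** *Let $\mathcal C$ be a class and let $\theta\in(0,1)$.*

1. *$\mathcal C$ is solvable if and only if there are finitely many schemes $S_1,\dots,S_m$ with*
$$\min_i\|A(S_i(x))\|\le\theta\|A(x)\|\qquad\text{for all }(X,A)\in\mathcal C,\ x\in X^p. \tag{10}$$
*In that case there is $C>0$ such that $\operatorname{dist}(x,A^{-1}(0))\le C\|A(x)\|$ throughout $\mathcal C$.*
2. *If $\mathcal C$ is well posed, one blend satisfies (9) for all equations of $\mathcal C$.*
3. *If $\mathcal C$ is well posed and quadratic, one scheme satisfies (9) for all equations of $\mathcal C$.*

*Proof.* Let $\mathcal C$ be solvable and let $(X,A)\in\mathcal C$. By (8) and Lemma 1(2), the restriction of $A$ to $Y_\infty^p$ is again an equation of $\mathcal C$. Hence
$$A\text{ has a zero in }Y_\infty^p. \tag{11}$$

(1) Let $\mathfrak A$ be the compact set of admissible seminorms with $\nu(\zeta)\le1$ and $\nu(a[0])\le1$. Represent $\nu\in\mathfrak A$ by an equation, and approximate the zero in (11) by $\operatorname{ev}t$ with $t\in\mathcal T_\infty^p$ rational. This gives $\nu(a[t])<\theta$.

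Thus the open sets $\{\nu:\nu(a[t])<\theta\}$ cover $\mathfrak A$. Take a finite subcover, indexed by $t^1,\dots,t^m$, and put $S_i=S_{t^i}$. Evaluation with $\bar x=0$ proves (10) when $x=0$ and $\|A(0)\|=1$. Lemma 1(1) gives (10) whenever $A(x)\ne0$. If $A(x)=0$, then $S_i(x)=x$ and (10) holds as well.

Conversely, assume (10). Starting from $x$, repeatedly apply a scheme that gives the smallest residual. By (5), step number $j\ge0$ has length at most $c\,\theta^j\|A(x)\|$, where $c=\max_ic_{S_i}$. The iterates converge to a zero within distance $c\|A(x)\|/(1-\theta)$ of $x$.

(2) Fix $C$ as in (1), and choose $\eta\in(0,1)$ with $2CL\eta\le\theta$. Take schemes satisfying (10) with $\eta$ in place of $\theta$, and form their blend with parameter $\eta$. If $x\neq\bar x$, the weights have sum at least $\eta\|A(x)\|>0$. Every index with positive weight satisfies
$$\|S_i(x)-\bar x\|\le C\|A(S_i(x))\|\le2C\eta\|A(x)\|\le\theta\|x-\bar x\|.$$
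The same bound holds for the convex combination.

(3) By (11) and uniqueness, the zero of every equation lies in $Y_\infty^p$. So $e_\infty=0$, and Proposition 4 applies. ∎

**Corollary 6.** *Let (H) be well posed and let $\theta\in(0,1)$. There is one corrected residual such that, for every problem satisfying (H), with solution $\bar w$,*
$$\|\Theta(w)-(w-\bar w)\|\le\theta\|w-\bar w\|\qquad\forall w\in H. \tag{12}$$
*If (H) is quadratic, $\Theta$ comes from a scheme.*

*Proof.* Apply Theorem 5 to the class of Lemma 2, with $\theta/L$ in place of $\theta$. For $x=(w,F(w)-h(w))$ we have $\|x-\bar x\|\le L\|w-\bar w\|$. The first component of (9) gives (12). ∎

## 4 Finite-time and predefined-time stability analysis

Call $\psi:[0,\infty)\to[0,\infty)$ a *gain* if it is continuous and nondecreasing, vanishes only at $0$, is locally Lipschitz on $(0,\infty)$, and satisfies
$$G(r):=\int_0^r\frac{ds}{\psi(s)}<\infty\qquad(r>0).$$
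We consider the system
$$\dot w=-\psi(\|\Theta(w)\|)\frac{\Theta(w)}{\|\Theta(w)\|}, \tag{13}$$
whose right-hand side is taken to be $0$ where $\Theta(w)=0$.

**Proposition 7.** *Suppose that (12) holds. Then (13) has a unique forward trajectory from each $w_0$, and $\bar w$ is globally finite-time stable, with*
$$\frac{G(\|w_0-\bar w\|)}{1+\theta}\le T(w_0)\le\frac{G(\|w_0-\bar w\|)}{(1-\theta)^2}. \tag{14}$$

*Proof.* Put $r=\|w-\bar w\|$. By (12), $(1-\theta)r\le\|\Theta\|\le(1+\theta)r$. Squaring (12) gives
$$2\langle\Theta,w-\bar w\rangle\ge\|\Theta\|^2+(1-\theta^2)r^2\ge2(1-\theta)\,r\|\Theta\|.$$
Along a trajectory, wherever $r>0$, we therefore have
$$-\psi((1+\theta)r)\le\dot r\le-(1-\theta)\,\psi((1-\theta)r).$$
Equivalently,
$$\frac{d}{dt}G((1-\theta)r)\le-(1-\theta)^2,\qquad\frac d{dt}G((1+\theta)r)\ge-(1+\theta).$$

The vector field is continuous, bounded on bounded sets, and locally Lipschitz on $H\setminus\{\bar w\}$. For $w_0\ne\bar w$, let $[0,T)$ be the maximal interval of existence in that open set. The first differential inequality gives the upper bound in (14). The speed is bounded, so the trajectory has a limit at $T$. By maximality, this limit is $\bar w$. The second inequality then gives the lower bound.

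Since $r$ decreases wherever it is positive, the only trajectory starting at $\bar w$ is constant, and $\bar w$ is Lyapunov stable. ∎

The finite-time gain of [1] is $\psi(r)=\tau r^{1/(k-1)}$ with $k>2$. For this gain,
$$G(r)=\frac{k-1}{\tau(k-2)}\,r^{(k-2)/(k-1)}.$$
Any gain with $G(\infty)<\infty$ gives fixed-time stability. To meet a deadline $T_d$, take $a_1,a_2>0$, $a_3\ge0$ and $0<k_1<1<k_2$, and put
$$\psi(r)=\frac{G_d}{T_d}\big(a_1r^{k_1}+a_2r^{k_2}+a_3r\big),\qquad G_d=\frac1{(1-\theta)^2}\int_0^\infty\frac{ds}{a_1s^{k_1}+a_2s^{k_2}+a_3s}. \tag{15}$$

We can now characterize the assumptions under which (1) can be solved in predefined time.

**Theorem 8.** *For any list (H), the following are equivalent.*

1. *(H) is well posed.*
2. *For each $T_d>0$ there is one system (13) such that every problem satisfying (H) has a solution that is predefined-time stable with deadline $T_d$.*
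3. *There is one system (13) such that every problem satisfying (H) has a solution to which all trajectories converge.*

*In (2), for any $\theta\in(0,1)$, the system can be chosen so that every such problem with $H\ne\{0\}$ satisfies*
$$\frac{(1-\theta)^2}{1+\theta}\,T_d\le\sup_{w_0}T(w_0)\le T_d.$$
*If (H) is quadratic, its corrected residual has constant coefficients.*

*Proof.* Assume (1). Take $\Theta$ from Corollary 6 and $\psi$ from (15). Then $G(\infty)=(1-\theta)^2T_d$, so (14) gives (2) and the two-sided estimate. Clearly (2) implies (3).

Assume (3). A solution exists by assumption. Every solution is a zero of $\Theta$, hence a constant trajectory. It must therefore equal the attracting solution, which proves (1). ∎

## 5 Discretization of the dynamical system

### 5.1 Euler steps and a parameter-free method

A forward Euler step for (13) has the form $w_{j+1}=w_j-s_j\Theta(w_j)$. If the time step is chosen so that $s_j\in(0,1]$, then (12) gives
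$$\|w_{j+1}-\bar w\|\le\big(1-(1-\theta)s_j\big)\|w_j-\bar w\|.$$
With $s_j=1$, the error falls by a factor $\varepsilon$ after $O(\log(1/\varepsilon))$ evaluations of $F$, $h$ and $P$. For fixed $\theta$, the implied constant depends only on (H).

The same order can be reached without knowing the assumptions. Enumerate the rational tuples in $\mathcal T_\infty^p$ as $t^1,t^2,\dots$, and start with $m=1$. At the current point $x$, compute $S_{t^1}(x),\dots,S_{t^m}(x)$. If one of these points has residual norm at most $\|A(x)\|/2$, move to it. Otherwise, increase $m$ by one.

**Corollary 9.** *For each solvable class there is a constant $C'$ such that this algorithm reduces the residual by a factor $2^{-j}$ within $C'(j+1)$ evaluations, for every equation of the class and every initial point.*

*Proof.* The schemes constructed in Theorem 5(1) for $\theta=1/2$ occur among the first $m_0$ in the enumeration, for some $m_0$. Hence $m$ never exceeds $m_0$. Fewer than $m_0$ attempts fail, and the cost of an attempt is bounded. ∎

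### 5.2 Computing the coefficients

Let $\mathcal C$ be Hilbertian and defined by countably many quadratic hypotheses. For $u\in\mathcal E$, let $\hat u$ be its coordinate column. For a tuple $t$, let $\hat t$ be the matrix with columns $\hat t_i$.

After the Lipschitz bounds are squared, each admissibility condition has the form $\sum_ic_i\nu(u_i)^2\ge0$. So does the condition $-\nu(a[\zeta])^2\ge0$. Enumerate the corresponding matrices $\sum_ic_i\hat u_i\hat u_i^{\mathsf T}$ as $Q_1,Q_2,\dots$. Put $E=\hat\zeta\hat\zeta^{\mathsf T}$, fix $n\le\infty$, and enumerate the basis symbols of $\mathcal T_n$.

At level $r$, minimize $\vartheta\ge0$ subject to
$$\begin{pmatrix}\vartheta E-\sum_{j\le r}\lambda_jQ_j&\hat t-\hat\zeta\\ (\hat t-\hat\zeta)^{\mathsf T}&I_p\end{pmatrix}\succeq0,\qquad\lambda_j\ge0, \tag{16}$$
where the components of $t$ range over the span of the first $r$ symbols of $\mathcal T_n$. Only finitely many rows are nonzero. Thus (16) is a finite semidefinite program, jointly in the method $t$ and the multipliers $\lambda$.

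**Theorem 10.** *Every feasible point of (16) gives a scheme $S_t$ satisfying (9) with $\theta=\sqrt\vartheta$. The optimal values decrease to $e_n^2$ as $r\to\infty$. In particular, if $\mathcal C$ is well posed and $n=\infty$, every $\theta>0$ is achieved at a finite level.*

*Proof.* By the Schur complement, (16) means that
$$\vartheta E-\sum_j\lambda_jQ_j-(\hat t-\hat\zeta)(\hat t-\hat\zeta)^{\mathsf T}\succeq0 .$$
Pair this matrix with the Gram matrix of any $\nu\in\mathfrak B$. We obtain $\nu(t-\zeta)^2\le\vartheta$. This gives (9) and $\vartheta\ge e_n^2$.

For the converse, work in the vector space of finitely supported symmetric matrices. Let $\mathcal M$ be the convex cone generated by the $Q_j$ and all the matrices $\hat u\hat u^{\mathsf T}$. Call $u\in\mathcal E$ *bounded* if $cE-\hat u\hat u^{\mathsf T}\in\mathcal M$ for some $c>0$. Bounded elements form a subspace, since
$$(\hat u+\hat v)(\hat u+\hat v)^{\mathsf T}\preceq2\hat u\hat u^{\mathsf T}+2\hat v\hat v^{\mathsf T}.$$
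This subspace contains the $\zeta_i$ and the $a_j[\zeta]$. If it contains the components of a rational tuple $t$, the Lipschitz inequality shows that it contains each $a_j[t]-a_j[\zeta]$. By induction, every element is bounded. Consequently, for every symmetric matrix $Z$ in our space there is $c>0$ with $cE\pm Z\in\mathcal M$. Thus $E$ is an algebraic interior point of $\mathcal M$.

Let $\theta>e_n$, and take $t$ from Proposition 4. Suppose that
$$Z=\theta^2E-(\hat t-\hat\zeta)(\hat t-\hat\zeta)^{\mathsf T}\notin\mathcal M.$$
The algebraic Hahn–Banach theorem gives a nonzero linear functional $\Lambda$ with $\Lambda\ge0$ on $\mathcal M$ and $\Lambda(Z)\le0$. Since $E$ is interior, $\Lambda(E)>0$, and we may assume $\Lambda(E)=1$. Then $\nu(u)=\Lambda(\hat u\hat u^{\mathsf T})^{1/2}$ is a seminorm in $\mathfrak B$ with $\nu(t-\zeta)\ge\theta$. This contradicts the choice of $t$.

Hence $Z\in\mathcal M$. Its representation uses finitely many $Q_j$, so (16) is feasible with $\vartheta=\theta^2$ for all large $r$. ∎

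### 5.3 Optimality

An *$n$-round algorithm* on $\ell^2$ evaluates $A$ at finitely many points in each of $n$ rounds, and then outputs a point. The queries and the output may be arbitrary deterministic functions of the answers from earlier rounds. By (7), this model includes algorithms that query $F$, $h$ and $P$ separately.

**Theorem 11.** *Let $\mathcal C$ be Hilbertian, quadratic and well posed. Let $n<\infty$, $0\le\theta<e_n$ and $R>0$. For every $n$-round algorithm there is $(\ell^2,A)\in\mathcal C$ whose zero has norm at most $R$ and lies at distance greater than $\theta R$ from the output.*

*Proof.* By Lemmas 1 and 3, there is a separable $(X,A_0)\in\mathcal C$ with a zero $\bar x_0$ such that $\|\bar x_0\|\le R$ and $\operatorname{dist}(\bar x_0,Y_n^p)>\theta R$.

On $\tilde X=X\oplus X\oplus\cdots$, let $\tilde A$ act by $A_0$ on the first summand and by $A_0(\bar x_0+\cdot)$ on the others. This equation belongs to $\mathcal C$, and its zero is $(\bar x_0,0,\dots)$. Let $\Pi:\tilde X\to X$ be the first projection.

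We answer the queries while building a linear isometry $U$ from a finite-dimensional subspace $W\subset\ell^2$ into $\tilde X$. Initially $W=\{0\}$. After round $i$ we shall have $\Pi U(W)\subset Y_i$.

In round $i+1$, first enlarge $W$ to contain the components of the queries. Send the new orthonormal directions to orthonormal vectors in the infinite-dimensional space $\ker\Pi\cap U(W)^\perp$. The inclusion $\Pi U(W)\subset Y_i$ is preserved. By (8), each query $x$ satisfies
$$\Pi\tilde A(Ux)=A_0(\Pi Ux)\in Y_{i+1}^q.$$
Enlarge $W$ and $U$ again, so that the new range is spanned by the old range and the components of these vectors $\tilde A(Ux)$. Answer $U^{-1}\tilde A(Ux)$. Now $\Pi U(W)\subset Y_{i+1}$.

Apply the first enlargement to the output $x^{\rm out}$ as well, so that $\Pi Ux^{\rm out}\in Y_n^p$. Extend $U$ to a unitary map from $\ell^2$ onto $\tilde X$. The map $A=U^{-1}\tilde AU$ belongs to $\mathcal C$ and reproduces all the answers. Its zero $\bar x$ has norm at most $R$, and
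$$\|x^{\rm out}-\bar x\|\ge\|\Pi Ux^{\rm out}-\bar x_0\|>\theta R.\qquad∎$$

Together, Theorems 10 and 11 show that $e_n$ is the optimal worst-case relative error after $n$ rounds, and that the schemes computed from (16) approach it.

**Remark 1.** Suppose that a well-posed quadratic list admits $\varphi=0$ and $F=h=\sigma I$ for infinitely many $\sigma\ne0$. The assumption of [1] does so for $\alpha=\rho=1$, $\lambda=0.99$ and $\mu=\lambda^2$. Take $F(w)=h(w)=Dw-b$, where $D$ is diagonal with $n+1$ distinct such entries and $b=(1,\dots,1)$. Then $Y_n=\operatorname{span}\{b,\dots,D^{n-1}b\}$ does not contain $D^{-1}b$, so $e_n>0$ for all finite $n$.

Letting $R\to\infty$ in Theorem 11 shows that no deterministic algorithm reaches a fixed accuracy in a number of rounds independent of the problem and the initial error. This is consistent with [1], where the admissible step size depends on the initial point.

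## 6 Illustration

To apply Theorem 8, one only has to prove existence and uniqueness.

**Proposition 12.** *Fix $s\in[0,1]$ and put $\Phi=sF+(1-s)h$. Let (H) consist of the Lipschitz bounds, condition (2), and one of the following:*

1. *$\Phi$ is monotone;*
2. *$\Phi=\nabla f$ for some function $f$, not necessarily convex.*

*Then (H) is quadratic and well posed.*

*Proof.* Since $\Phi$ is $L$-Lipschitz, the second condition is equivalent to cyclic monotonicity of $\Phi+LI$. So both lists are quadratic.

Write $\Delta$ for increments. By (2),
$$\langle\Delta\Phi,\Delta(F+h)\rangle\ge\mu\|\Delta w\|^2 .$$
Hence $\|\Delta\Phi\|\ge c\|\Delta w\|$ with $c=\mu/L$, and $\Phi$ is injective with closed range.

Suppose that $\Phi$ is onto. Then $(F+h)\circ\Phi^{-1}$ is Lipschitz and strongly monotone, so $F+h$ is bijective. The equation $\Xi(w)=0$ says that $(F+h)(w)$ is a fixed point of
$$(2P-I)\circ(F-h)\circ(F+h)^{-1}.$$
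This map is a strict contraction, because $2P-I$ is nonexpansive and
$$\|\Delta(F-h)\|^2\le(1-4\mu/L^2)\,\|\Delta(F+h)\|^2 .$$
So (1) has exactly one solution.

It remains to show that $\Phi$ is onto. In the first case, $\Phi$ is maximally monotone and $\|\Phi(w)\|\to\infty$ as $\|w\|\to\infty$. Every such operator is onto [25].

The second case is related to the setting of [13]; we give a direct argument in Hilbert space. Suppose $\Phi(w_0)\ne0$. Put $\ell=c\|\Phi(w_0)\|/(2L^2)$, and let $v$ be the positive multiple of $\Phi(w_0)$ with norm $c\ell/(2L)$. The function $\phi(w)=f(w+v)-f(w)$ has a Lipschitz gradient of norm at least $c\|v\|$. Following its unit-speed descent curve for time $\ell$ gives $w_1$ with
$$\|w_1-w_0\|\le\ell,\qquad\phi(w_1)\le\phi(w_0)-c\ell\|v\|.$$
Since $|\phi(w)-\langle\Phi(w),v\rangle|\le L\|v\|^2/2$, it follows that $\langle\Phi(w_1)-\Phi(w_0),v\rangle\le-c\ell\|v\|/2$. Therefore
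$$\|\Phi(w_1)\|^2\le\|\Phi(w_0)\|^2-c\ell\|\Phi(w_0)\|+L^2\ell^2=\Big(1-\frac{c^2}{4L^2}\Big)\|\Phi(w_0)\|^2 .$$
Thus $\inf\|\Phi\|=0$, and the closed range contains $0$. Applying this to $\Phi-b$ for each $b\in H$ proves surjectivity. ∎

The first case contains the assumption of [1] without the restrictions (3). The second allows maps that are far from monotone.

**Example 1.** Let $F(w)=\frac34Jw$ and $h(w)=\frac12Jw$, where $J=J^*=J^{-1}$ is unknown and $\varphi$ is arbitrary. The operators in the example of [1] correspond to $J=I$. We have
$$\Xi(w)=\tfrac58Jw-\tfrac12(2P-I)(\tfrac14Jw).$$
For $J=-I$, every system $\dot w=-\tau(w)\Xi(w)$ with $\tau>0$ moves away from the solution.

Put $D=\frac85\Xi$, so that $D-J$ is $\frac15$-Lipschitz, and let
$$\Theta(w)=D(w)-D\big(w-D(w)\big).$$
With $r=\|w-\bar w\|$, we have $\|\Theta(w)-JD(w)\|\le\frac6{25}r$ and $\|JD(w)-(w-\bar w)\|\le\frac15r$. So (12) holds with $\theta=11/25$. Since $\int_0^\infty(s^{1/2}+s^{3/2})^{-1}ds=\pi$, the system
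$$\dot w=-\frac{625\pi}{196\,T_d}\big(\|\Theta(w)\|^{-1/2}+\|\Theta(w)\|^{1/2}\big)\Theta(w)$$
settles by time $T_d$ for every $J$ and $\varphi$.

**Example 2.** Well-posedness in finite dimensions is not enough in Theorem 8. Require that $F$ be an isometry and that $F-h$ be constant. In $\mathbb R^d$, the map $\Xi$ differs from $F$ by a constant, so it is bijective.

Take $\varphi=0$ and $F(w)=h(w)=Uw-\delta_1$, where $U$ cyclically shifts the standard basis $\delta_1,\dots,\delta_d$. The solution is $\delta_d$. A scheme with $N<d$ stages started at $0$ stays in $\operatorname{span}\{\delta_1,\dots,\delta_N\}$, so it cannot reduce the error. On $\ell^2$, the unilateral shift gives a problem with no solution.

For a general list, condition (1) of Theorem 8 cannot be replaced by a computable test such as (3).

**Theorem 13.** *No algorithm decides whether a finite quadratic list (H) with rational coefficients is well posed.*

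*Proof.* By the Adian–Rabin theorem in its two-generator form [26], no algorithm decides whether a finite presentation $\Gamma=\langle b_1,b_2\mid\mathcal R\rangle$ defines the trivial group. Since the generators can be exchanged, no algorithm decides whether $b_2=1$ in $\Gamma$. We construct a list that is well posed exactly when $b_2=1$.

First require
$$\|F(w_1)-F(w_2)-F(w_3)+F(w_4)\|\le5\|w_1-w_2-w_3+w_4\|,$$
and the same for $h$. This says that $F$ and $h$ are affine and $5$-Lipschitz. Denote their linear parts by $F_0,h_0$, and put
$$V_1=\tfrac12(F_0+h_0),\qquad V_2=I+\tfrac14(F_0-h_0).$$

Next require $\|V_i\xi\|=\|\xi\|$ and $\langle V_i\xi,\xi\rangle\ge0$. Then $I+V_i$ has an inverse of norm at most $1/\sqrt2$. By the Neumann series, $V_i=(I+V_i)-I$ is invertible, hence orthogonal.

Substituting $V_i^2$ for $b_i$ in a relator gives a product $V_{i_n}^{\epsilon_n}\cdots V_{i_1}^{\epsilon_1}$ with $\epsilon_j=\pm1$. For each relator, require
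$$\|\xi_n-\xi_0\|^2\le n\sum_{j=1}^n\|\xi_j-V_{i_j}^{\epsilon_j}\xi_{j-1}\|^2\qquad\forall\xi_0,\dots,\xi_n,$$
where a term with $\epsilon_j=-1$ is written as $\|V_{i_j}\xi_j-\xi_{j-1}\|^2$. If the product is $I$, this follows from the triangle and Cauchy–Schwarz inequalities. Conversely, choosing $\xi_j=V_{i_j}^{\epsilon_j}\xi_{j-1}$ shows that the product is $I$. Thus the list is finite and quadratic, and it makes $b_i\mapsto V_i^2$ a representation of $\Gamma$.

If $b_2=1$, then $(I+V_2)(V_2-I)=0$, so $V_2=I$. Hence $F_0=h_0=V_1$, and $\Xi$ is $V_1$ plus a constant. The list is well posed.

If $b_2\ne1$, let $H$ be complex $\ell^2(\Gamma)$, regarded as a real space. By the spectral theorem, left translation by $b_i$ has a unitary square root $V_i$ with nonnegative real part. The maps
$$F=V_1+2(V_2-I),\qquad h=V_1-2(V_2-I)$$
satisfy the list. For the unit vector $\delta$ at the identity,
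$$\sqrt2=\|(V_2^2-I)\delta\|\le2\|(V_2-I)\delta\|.$$
Therefore $\gamma:=-\langle F\delta,h\delta\rangle=4\|(V_2-I)\delta\|^2-1\ge1$. For $\varphi(v)=\langle h\delta,v\rangle^2/(2\gamma)$, both $0$ and $\delta$ solve (1). The list is not well posed. ∎

## 7 Conclusion

For assumptions of the form (H), unique solvability in Hilbert spaces is equivalent to the existence of an explicit predefined-time stable system. It also yields a linearly convergent iteration. The underlying principle, Theorem 5, holds for general Lipschitz equations in Banach spaces. For quadratic assumptions in Hilbert spaces, semidefinite programming finds both the method and its convergence proof, with an error arbitrarily close to the deterministic optimum for the number of rounds.

The theorems give no explicit bound on the number of stages, and optimality is proved for rounds rather than for individual evaluations. We leave open the size of the shortest schemes for specific lists. We also leave open whether well-posedness is decidable when each condition involves only two points.
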